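\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsfonts}

\def\R{{\mathbb{R}}}
\def\pr{{\rm Pr}}
\def\E{{\mathbb E}}
\def\A{{\mathcal A}}
\def\B{{\mathcal B}}
\def\F{{\mathcal F}}
\def\Y{{\mathcal Y}}
\def\yh{{\widehat{y}}}
\def\eps{\epsilon}
\def\sign{{\rm sign}}
\def\vol{{\rm vol}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\newenvironment{proof}{\noindent {\sc Proof:}}{$\Box$ \medskip}

\title{Active learning of almost every level set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that active learning of smooth decision boundaries can be fast without any assumption on the data. There is a single pool-based learner such that, for every distribution on $[0,1]^d$, every infinitely differentiable function $\phi$, and almost every level $t$, its error on the classifier $\sign(\phi-t)$ decays faster than any power of the number of labels, even under Massart noise. Only the number $t$ needs to be generic: the data and the function can be chosen adversarially. For functions of smoothness $\alpha$ and $d\geq 2$, labeling $n$ arbitrary points at a typical level takes $n^{\Theta(\min(1,\,d^2/\alpha))}$ queries, and we determine the exponent to within a factor of four.
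\end{abstract}

\section{Introduction}

An \emph{active learner} is handed unlabeled data and pays for each label that it asks to see. It succeeds if it can infer the remaining labels after buying only a few.

We work with an arbitrary set $X$ of $n$ points in $[0,1]^d$. Only points of $X$ can be queried, each at most once. Querying $x$ returns an independent label in $\{-1,+1\}$ with mean $\eta(x)$. The Bayes-optimal labels come from thresholding an unknown \emph{score function} $\phi$ at an unknown \emph{level} $t$:
$$ g^*(x) = \sign(\phi(x)-t), $$
with $\sign(0)=+1$. The score might be linear, a polynomial, a log-likelihood ratio of Gaussian mixtures, or the output of a network with smooth activations. The level might reflect class priors or the costs of the two types of error.

We want guarantees that hold for \emph{every} $X$ and \emph{every} smooth $\phi$. In exchange, we allow the learner to fail on a set of levels of small Lebesgue measure $\delta$. Put differently, an adversary chooses the data and the score, and then one real number is drawn at random.

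\subsection{Nonparametric active learning on arbitrary data}

Dasgupta and Freund \cite{DF23} sought an active learner whose guarantees do not rest on assumptions about the data. Their scheme needs few labels on arbitrary point sets on the line. Its explicit rates in higher dimension, like most in the literature, call for conditions on the distribution, such as a nearly uniform density.

There is a good reason for this. Place $n$ points on a circle and let a line cut off just one of them. Finding that point takes about $n$ queries \cite{D04}. Thus even the simplest smooth boundary can defeat active learning, and the usual remedy is to restrict the data or to allow richer queries.

In this example, however, the level is tuned to the data. If the line is pushed a little further in, it cuts off an arc that is easy to find. The question is whether a more elaborate data set can be hard at most levels at once. We show that it cannot. As in Sard's theorem, the troublesome levels of a smooth function have measure zero.

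\subsection{Three obstacles}

The first obstacle is \emph{hidden caps}. A cluster of points can appear to have one label while the boundary shaves off a sliver of it. It does not suffice that there be little data near the boundary. The uniform distribution on a disk puts mass $O(r)$ within distance $r$ of any line, yet it has $\Omega(\eps^{-1/3})$ disjoint caps of mass $\eps$.

The second is \emph{adaptivity}. A fixed cluster has a hidden cap at only a few levels. But the clusters that a learner examines depend on the labels it has seen, and hence on $t$. Conceivably each level steers the learner to a cluster that is hard at exactly that level. Our main technical result rules this out. It says that at most levels, \emph{any} approximately correct labeling yields a short list of sets, one of which contains all the data near the boundary and none far from it.

The third is \emph{simultaneity}. A smooth function resembles a polynomial only on small patches, and the same $t$ has to be good for all the patches. We therefore need the measure of the bad levels to decay polynomially in the number of queries. We get this by working at many scales and showing that the learner fails only when a long run of consecutive scales is bad.

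\subsection{Results}

Section~\ref{sec:algorithm} describes the algorithm, and Section~\ref{sec:discrete} analyzes it on arbitrary finite data. Outside a set of levels of any fixed positive measure, it recovers \emph{all} $n$ noiseless labels using
\begin{itemize}
\item $\exp(O(\log^{3/4} n))$ queries if $\phi$ is a polynomial of bounded degree, and
\item $n^{d^2/\alpha+o(1)}$ queries if $\phi$ has H\"older smoothness $\alpha$
\end{itemize}
(Corollary~\ref{cor:exact}). Noise is treated in Corollary~\ref{cor:noise}. For $d\geq 2$, any learner needs $\Omega(n^{(d^2-1)/(2\alpha+d^2-1)})$ queries in the second case (Theorem~\ref{thm:lower}).

Section~\ref{sec:continuous} turns to data drawn from an arbitrary distribution. Under Massart noise, a learner with no knowledge of the smoothness or the noise rate has error $m^{-\alpha/d^2+o(1)}$ after $m$ queries, at almost every level (Theorem~\ref{thm:dist}). For infinitely differentiable scores this beats every power of $m$. Passive learning cannot beat $1/m$, even for a random threshold on the line.

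These results concern label complexity in fixed dimension. The constants grow quickly with $d$ and $\alpha$, and we make no claim about running time. We do not know whether the bound for polynomials can be made polylogarithmic.

\subsection{Related work}

Castro and Nowak \cite{CN08} determined the minimax rates for boundaries that are graphs of H\"older functions, and \cite{LCK18} made these rates adaptive. Both allow queries anywhere in the cube. Under bounded noise, about $\eps^{-(d-1)/\alpha}$ queries then locate the boundary to within $\eps$. Fast rates from a pool are known for smooth boundaries under conditions on the density \cite{F09,W11}, and for linear separators through the origin under log-concave distributions \cite{BL13}. Sharma \cite{S26} recently obtained logarithmic label complexity for linear separators under any distribution with full support and no mass on hyperplanes, using a pool whose size depends on the distribution.

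For arbitrary distributions, the general guarantee for a fixed target in a VC class is $o(1/\eps)$ labels \cite{BHV10,H12}. See \cite{HKMV24} for the classes in which more is possible for every target. On arbitrary finite data, the circle example has been avoided by assuming a margin \cite{BCLP21}, by restricting the normal vector to a short known list \cite{BLMSS25}, or by permitting comparisons or synthesized queries \cite{KLMZ17,HKLM20}. Our model is instead a form of smoothed analysis \cite{ST04}, in which a single number is perturbed.

We borrow several ideas. Querying the ``known unknowns'', where overlapping regions disagree, is the principle of \cite{DF23}. Its use to eliminate candidates is standard (see, for instance, \cite{BLMSS25}). The partition in Lemma~\ref{lemma:partition} is in the spirit of density-restoring partitions \cite{GPW17} and of the maximal-density convex sets of \cite{WZ25}. Gluing distributions along shared marginals is familiar from entropy methods for counting walks \cite{KR11}.

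\section{The active learning algorithm}
\label{sec:algorithm}

For now, queries are answered by a fixed labeling $y^*:X\to\{-1,+1\}$, which may be wrong near the boundary. Random noise will later be reduced to this case.

\begin{defn}
A labeling $y: X\to\{-1,+1\}$ is \emph{$a$-accurate} for a function $f$ if $y(x)f(x)\geq -a$ for all $x\in X$. Equivalently, $y(x)=\sign f(x)$ whenever $|f(x)|>a$.
\end{defn}

We write $\{|f|\leq a\}$ for $\{x\in X:|f(x)|\leq a\}$, and $\lg$ for the base-two logarithm. Proofs not given in the text are in the appendix.

\subsection{A growing collection of regions}

The algorithm keeps a collection $\B$ of subsets of $X$, called \emph{regions}, to which it adds over time. A region is \emph{pure} if $y^*$ is constant on it. For $B\in\B$ and $\sigma\in\{-1,+1\}$, the pair $(B,\sigma)$ is \emph{live} if no queried point of $B$ has label $-\sigma$. A point is a \emph{known unknown} if it lies in $B\cap B'$ for some live pairs $(B,+1)$ and $(B',-1)$, possibly with $B=B'$.

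The procedure {\tt Resolve} queries known unknowns, one at a time, until none remain. It then sets $\yh(x)=+1$ if $x\in B$ for some live $(B,+1)$, and $\yh(x)=-1$ otherwise.

\begin{lemma}
All calls to {\tt Resolve} together make at most $2|\B|$ queries, and no point is queried twice. After each call, $\yh=y^*$ on every pure region of $\B$.
\label{lemma:resolve}
\end{lemma}
\begin{proof}
Each query permanently kills a live pair, and a queried point is never again a known unknown. If $B$ is pure with label $\sigma$, then $(B,\sigma)$ is always live. So after {\tt Resolve}, no point of $B$ lies in a live pair of sign $-\sigma$.
\end{proof}

Impure regions thus cost queries but do no other harm. The task is to produce a small collection whose pure members cover the data.

\subsection{Choosing new regions}

We start with polynomial scores. Let $V$ be the space of polynomials on $\R^d$ of degree at most $q$. Let $D$ be its dimension, $\|f\|$ the maximum of $|f|$ on $[0,1]^d$, and $U$ the unit ball of this norm. Implicit constants may depend on $d$ and $q$, but never on $X$.

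Given a small tolerance $\eps>0$, set
$$ L=\lceil \lg(1/\eps)\rceil,\qquad R=2^{L+3},\qquad \Lambda=D(L+7). $$
Fix a $1/4$-net $\F\subset RU$ of the ball $RU$, with $|\F|\leq(1+8R)^D\leq 2^\Lambda$. Let $\Y$ consist of the labelings $\sign f$, for $f\in\F$.

The algorithm uses three tools. The first splits a set into cells on which every polynomial is nearly constant, relative to its size on that set.

\begin{lemma}
For $A\subset X$ and $0<\lambda<1$, there is a partition ${\tt Cells}(A,\lambda)$ of $A$ into $O(\lambda^{-d})$ sets, on each of which every $g\in V$ varies by at most $\lambda\max_{x\in A}|g(x)|$.
\label{lemma:cells}
\end{lemma}

The second replaces a labeling by a member of $\Y$, with little loss of accuracy.

\begin{lemma}
For any labeling $y$ and any $a\geq 2^{-L}$, there is a labeling ${\tt Round}(y,a)\in\Y$ that is $(2D+1)a$-accurate for every $g\in 2U$ for which $y$ is $a$-accurate.
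\label{lemma:round}
\end{lemma}

The third is the heart of the paper. It guesses, from a labeling alone, which points are close to the boundary.

\begin{lemma}[Short lists]
Let $2\leq b\leq L$ be an integer and let $W=2^{(D+6)\sqrt{b\Lambda}}$. One can assign to each $y\in\Y$ a list $\A(y)$ of $2^{O(\sqrt{bL})}$ subsets of $X$ so that the following holds. For every $f\in\F$ with $\|f\|\leq R-3b$, all but at most $10\Lambda/b$ of the indices $i\in\{1,\ldots,b\}$ have this property: for \emph{every} $y\in\Y$ that is $1$-accurate for $f-3i$, some $A\in\A(y)$ satisfies
\begin{equation}
\{|f-3i|\leq 1\}\ \subset\ A\ \subset\ \{|f-3i|\leq W\}.
\label{eq:sandwich}
\end{equation}
\label{lemma:lists}
\end{lemma}

The idea is to raise the level in steps, so that the boundary sweeps across the data. If there were no short lists, the boundary would often meet a point that could not be anticipated from the current labeling. We build a hybrid sweep in which the polynomial is redrawn after each step, among those that fit the current labeling. Points that have been swept stay swept, so the final polynomial records every one of these surprises. It has only $\Lambda$ bits, so there cannot be many.

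\subsection{A multiscale active learning algorithm}

The algorithm is shown in Figure~\ref{alg:main}. It takes $\eps$, the parameter $b$ of Lemma~\ref{lemma:lists}, and an integer $J\geq 1$. At each scale it uses its current labeling to guess where the boundary is, and cuts each guess into cells. The cells are fine enough that one correct guess carries it through the next $J$ scales.

\begin{figure}[h!]
\framebox{
\begin{minipage}[t]{6.3in}
\begin{itemize}
\item Set $\rho_j=(3b)^{-j}$, \ $c=1/(8D+4)$, \ and $\lambda=c\,(3b)^{-J}/(4W)$
\item Let $j^*$ be the largest $j\geq 1$ with $c\rho_j\geq 2\eps$, or $0$ if there is none
\item Set $\B={\tt Cells}(X,\lambda)$ and call {\tt Resolve}
\item For each scale $j=1,\ldots,j^*$:
\begin{itemize}
\item Let $y={\tt Round}(\yh,c\rho_j)$
\item For each $A\in\A(y)$, add to $\B$:
\begin{itemize}
\item the sets of ${\tt Cells}(A,\lambda)$
\item the two sets $\{x\in X\setminus A: y(x)=+1\}$ and $\{x\in X\setminus A: y(x)=-1\}$
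\end{itemize}
\item Call {\tt Resolve}
\end{itemize}
\item Output $\yh$
\end{itemize}
\end{minipage}}
\caption{The algorithm for polynomial scores. All queries are made by {\tt Resolve}.}
\label{alg:main}
\end{figure}

Since $j^*\leq L$, whatever the answers to the queries,
\begin{equation}
|\B|\ \leq\ 2^{O(\sqrt{bL})}\,(3b)^{dJ}.
\label{eq:size}
\end{equation}

\section{Analysis of algorithm: finite population setting}
\label{sec:discrete}

Throughout this section, $X$ is any finite subset of $[0,1]^d$. Given a score $\phi$ and a level $t$, we say that $\B$ \emph{covers depth $a$} if every $x\in X$ with $|\phi(x)-t|>a$ lies in a pure region. If in addition $y^*$ is $a$-accurate for $\phi-t$, then so is $\yh$, by Lemma~\ref{lemma:resolve}.

\subsection{Good scales}

Fix a polynomial score $p\in U$. The \emph{intervals at scale $j$} are the half-open intervals of length $\rho_j$ that partition $[-1,1)$. Each is the union of $3b$ intervals at scale $j+1$.

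\begin{defn}
An interval $I$ at scale $j\geq 1$ is \emph{good} if, for every $t\in I$ and every $y\in\Y$ that is $\rho_j/4$-accurate for $p-t$, some $A\in\A(y)$ satisfies
$$ \{|p-t|\leq\rho_j/4\}\ \subset\ A\ \subset\ \{|p-t|\leq 2W\rho_j\}. $$
Otherwise it is \emph{bad}. A level $t\in[-1,1)$ is \emph{exceptional} if it lies in bad intervals at $J$ consecutive scales among $1,\ldots,j^*$.
\label{defn:good}
\end{defn}

This definition quantifies over all accurate labelings, so it does not depend on the run of the algorithm. The next two lemmas show that exceptional levels are rare and that the algorithm succeeds at all others.

\begin{lemma}
The exceptional levels have measure at most $2L\,(10\Lambda/b^2)^J$.
\label{lemma:rare}
\end{lemma}

\begin{lemma}
If $t\in[-1,1)$ is not exceptional and $y^*$ is $\eps$-accurate for $p-t$, then the final collection $\B$ covers depth $2\eps$.
\label{lemma:progress}
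\end{lemma}

\subsection{Label complexity}

In the next two theorems, $0<\delta<1$ is arbitrary and $\eps$ is sufficiently small. The terms $o(1)$ vanish as $\eps\to 0$, uniformly in $X$, $\delta$ and the score.

\begin{thm}[Polynomial scores]
The parameters $b,J$ can be chosen so that
$$ |\B|\leq(1/\eps)^{o(1)}(1/\delta)^{d+o(1)} $$
and the following holds. For every $p\in U$ there is a set of levels of measure at most $\delta$ such that, for any other $t\in[-1,1)$ and any $y^*$ that is $\eps$-accurate for $p-t$, the collection $\B$ covers depth $2\eps$. If $\delta\geq 2^{-\sqrt L}$, the same can be achieved with $|\B|\leq\exp(O(\log^{3/4}(1/\eps)))$.
\label{thm:poly}
\end{thm}

Now fix $\alpha>1$ and take $q=\lceil\alpha\rceil-1$. Let $\Sigma_\alpha$ be the class of functions $\phi:[0,1]^d\to[-1,1]$ such that, on every axis-parallel subcube of side $r$,
\begin{itemize}
\item $\phi$ varies by at most $r$, and
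\item $\phi$ is within $r^\alpha$ of some polynomial of degree at most $q$.
\end{itemize}
By Taylor's theorem, any function of H\"older smoothness $\alpha$ lies in $\Sigma_\alpha$ after multiplication by a small positive constant, which leaves its family of level sets unchanged. For this class, we divide $[0,1]^d$ into cubes of side about $\eps^{1/\alpha}$ and run the algorithm in each. Constants may now depend on $\alpha$.

\begin{thm}[Smooth scores]
This procedure can be run so that
$$ |\B|\leq(1/\eps)^{d^2/\alpha+o(1)}(1/\delta)^{d+o(1)} $$
and the following holds. For every $\phi\in\Sigma_\alpha$ there is a set of levels of measure at most $\delta$ such that, for any other $t\in\R$ and any $y^*$ that is $\eps$-accurate for $\phi-t$, the collection $\B$ covers depth $5\eps$.
\label{thm:smooth}
\end{thm}

Apply these theorems with $\delta/2$ in place of $\delta$, and with $\eps=\delta/(20n)$. The levels within $5\eps$ of the score of some data point have measure at most $\delta/2$. This gives exact recovery.

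\begin{cor}
Fix $\delta$ and suppose labels are noiseless. For every $X$ and every score, outside a set of levels in $[-1,1]$ of measure at most $\delta$, all of $X$ is labeled correctly. The number of queries is $\exp(O(\log^{3/4}n))$ for scores in $U$, and at most $n^{d^2/\alpha+o(1)}$ for scores in $\Sigma_\alpha$.
\label{cor:exact}
\end{cor}

\subsection{Noisy labels}

Noise can be handled without repeating any query. Divide $[0,1]^d$ into small cubes, called \emph{tiles}, and say that a tile is \emph{full} if it holds at least $k$ data points. Run the algorithm on the centers of the full tiles. Answer a query to a center by the majority label of $k$ designated points of its tile, and finally give each point the label of its center.

\begin{cor}
Let $\phi\in\Sigma_\alpha$ and $\gamma>0$. Use tiles of side $1/\lceil 1/\eps\rceil$, take $k=\lceil(2/\gamma^2)\ln(\lceil 1/\eps\rceil^d/\delta)\rceil$, and apply Theorem~\ref{thm:smooth} with tolerance $2\eps$. This uses at most $k(1/\eps)^{d^2/\alpha+o(1)}(1/\delta)^{d+o(1)}$ labels. Outside a set of levels of measure at most $\delta$, the following holds. If $\eta(x)g^*(x)\geq\gamma$ whenever $|\phi(x)-t|>\eps$, then with probability at least $1-\delta$, every $x$ in a full tile with $|\phi(x)-t|>11\eps$ receives the label $g^*(x)$.
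\label{cor:noise}
\end{cor}
\begin{proof}
If a center has $|\phi-t|>2\eps$, then all points of its tile have bias at least $\gamma$ towards the sign of $\phi-t$ at the center. By Hoeffding's inequality, their majority errs with probability at most $e^{-k\gamma^2/2}$. So with probability at least $1-\delta$, the majority labels are $2\eps$-accurate on the centers, and the output is $10\eps$-accurate there. Finally, $\phi$ varies by at most $\eps$ on a tile.
\end{proof}

\subsection{A lower bound}

The square of the dimension in these bounds cannot be avoided.

\begin{thm}
Let $d\geq 2$ and $\alpha>1$. There is a constant $c_o>0$, and there are arbitrarily large sets $X$, for which the following holds. Take any randomized learner that makes at most
$$ c_o\, n^{(d^2-1)/(2\alpha+d^2-1)} $$
noiseless queries. Then for some $\phi\in\Sigma_\alpha$, and $t$ uniform on $[1/8,1/4]$, the learner mislabels a point with probability at least $1/(128d)$, even if it is told $t$.
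\label{thm:lower}
\end{thm}

This exponent is at least $\frac14\min(1,d^2/\alpha)$. Since $n$ queries always suffice, the optimal exponent for small fixed $\delta$ lies between $\frac14\min(1,d^2/\alpha)$ and $\min(1,d^2/\alpha)$. The boundaries in the proof are graphs of H\"older functions, for which queries anywhere in the cube would give exponent at most $(d-1)/\alpha$.

\subsection{Example: Smooth and piecewise-linear networks}

Consider networks of a fixed architecture, with bounded weights and infinitely differentiable activations. For each $\alpha$, they lie in a fixed multiple of $\Sigma_\alpha$. By Corollary~\ref{cor:exact}, any $n$ points can be labeled with $n^{o(1)}$ queries, for every setting of the weights and most values of the output bias.

This fails for ReLU networks. Let $X=\{(i/K,j/K):0\leq i,j<K\}$ and
$$ \phi(z,u)=u+\max\big(0,\ 1/(2K)-|z-\theta|\big), $$
where $\theta$ is one of the $K$ values $i/K$. If $j/K<t<(j+1/2)/K$, then the only positive point in row $j$ is $(\theta,j/K)$, and the labels of the other rows do not depend on $\theta$. Thus half the levels in $[0,1]$ require $\Omega(\sqrt n)$ queries.

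\section{Analysis of algorithm: distributional setting}
\label{sec:continuous}

Now the pool is drawn from an arbitrary Borel probability measure $\mu$ on $[0,1]^d$, which may be singular or have atoms. A learner with a budget of $m$ labels returns a classifier $\yh_m$ on the whole cube. We allow the noise to grow near the boundary.
\begin{enumerate}
\item[(N)] There are $\gamma>0$ and $\beta\geq 0$ such that $\eta(x)g^*(x)\geq\gamma|\phi(x)-t|^\beta$ whenever $\phi(x)\neq t$.
\end{enumerate}

\subsection{One learner for all degrees of smoothness}

Since impure regions do no harm, we can try many values of $\alpha$ and pool the resulting regions. One parameter remains: each majority vote uses about $m^\tau$ labels.

\begin{thm}
Fix $0\leq\tau<1$. There is a learner, depending only on $d$ and $\tau$ and using $m^{O(\log m)}$ unlabeled points, with the following guarantee. Let $\mu$ be any distribution and $\phi$ any function of H\"older smoothness $\alpha>1$. Then for Lebesgue-almost every $t$, and every $\eta$ satisfying (N), almost surely
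$$ \mu(\yh_m\neq g^*)\ \leq\ m^{-\kappa+o(1)},\qquad \kappa=\min\left(\frac{(1-\tau)\alpha}{d^2},\ \frac{\tau}{2\beta}\right), $$
where the second term of the minimum is omitted if $\beta=0$.
\label{thm:dist}
\end{thm}

\subsection{Example: Infinitely smooth scores}

Massart noise is the case $\beta=0$, and $\tau=0$ then gives error $m^{-\alpha/d^2+o(1)}$. If $\phi$ is infinitely differentiable, we can apply this to every integer $\alpha\geq 2$ and discard countably many null sets of levels.

\begin{cor}
For every $\mu$, every infinitely differentiable $\phi$ and almost every $t$, under Massart noise, almost surely $m^a\,\mu(\yh_m\neq g^*)\to 0$ for all $a>0$.
\end{cor}

If $\beta>0$ and $\phi$ is infinitely differentiable, the exponent is $\tau/(2\beta)$. As $\tau\to1$ this approaches $1/(2\beta)$, the minimax exponent for locating a single threshold on the line \cite{CN08}.

\appendix

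\section{Technicalities: discrete setting}

\subsection{Cells: Proof of Lemma~\ref{lemma:cells}}

Assume $A$ is nonempty, and let $e_1,\ldots,e_{D'}\in V$ restrict to a basis of the polynomials on $A$. Choose $a_1,\ldots,a_{D'}\in A$ to maximize $|\det(e_i(a_j))|$. By Cramer's rule there are $p_1,\ldots,p_{D'}\in V$ with $|p_j|\leq 1$ on $A$, such that every $g\in V$ equals $\sum_j g(a_j)p_j$ on $A$.

Group the points of $A$ by the vector $(\lfloor Dp_j(x)/\lambda\rfloor)_j$. On each group, $g$ varies by at most $\sum_j|g(a_j)|\lambda/D\leq\lambda\max_A|g|$. The vector is determined by the signs of the $O(1/\lambda)$ polynomials $p_j-i\lambda/D$, for integers $|i|\leq D/\lambda+1$. Any $N$ polynomials of bounded degree in $d$ real variables realize $O(N^d)$ sign patterns \cite{W68,PR93}, so there are $O(\lambda^{-d})$ groups.

\subsection{Rounding: Proof of Lemma~\ref{lemma:round}}

Let $K$ be the set of $g\in 2U$ for which $y$ is $a$-accurate. It is compact and convex, and contains a neighborhood of $0$. Let $\bar g$ be its centroid. We use the classical fact that for a convex body in dimension $D$, every $g\in K$ has $\bar g+(\bar g-g)/D\in K$ \cite{H51}. Pick $f\in\F$ within $1/4$ of $\bar g/(4a)\in RU$, and set ${\tt Round}(y,a)=\sign f$.

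Suppose $g\in K$ and $|g(x)|>(2D+1)a$. Then $y(x)g(x)>(2D+1)a$, and the centroid property gives
$$ (D+1)\,y(x)\bar g(x)\ \geq\ y(x)g(x)-Da\ >\ (D+1)a. $$
So $y(x)\bar g(x)/(4a)>1/4$, whence $\sign f(x)=y(x)=\sign g(x)$.

\subsection{Partitioning a distribution over polynomials}

This subsection and the next prepare for the proof of Lemma~\ref{lemma:lists}. Set $s=\sqrt{b/\Lambda}\leq 1$. By a \emph{body} we mean a closed convex set $E=-E$ with $U\subset E\subset RU$. Write
$$ h_E(x)=\max_{g\in E}|g(x)|. $$
Since $U$ contains the constant $1$, we always have $h_E(x)\geq 1$.

We split a distribution into parts, on each of which $|g(x)|$ is rarely much smaller than a known upper bound.

\begin{lemma}
Let $\pi$ be a distribution with finite support in $RU$. The support can be partitioned into parts $P_1,P_2,\ldots$, with bodies $E_j\supset P_j$, so that:
\begin{enumerate}
\item[(a)] The parts after the first $j$ have total probability at most $(1-2^{-s\Lambda})^j$.
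\item[(b)] For every $j$ and every $x\in X$, if $g$ is drawn from $\pi$ conditioned on $P_j$, then
$$ \E\left[\left(\frac{4h_{E_j}(x)}{\max(|g(x)|,1)}\right)^{s/2}\right]\ \leq\ 2^{2+D/2}. $$
\end{enumerate}
\label{lemma:partition}
\end{lemma}
\begin{proof}
Let $T$ be the part of the support not yet assigned. Choose a body $E$ that maximizes $\pi(T\cap E)/\vol(E)^s$, and let $P=T\cap E$ be the next part. The maximum exists because each of the finitely many subsets of $T$ has a smallest enclosing body.

Comparing $E$ with $RU$ gives $\pi(P)\geq R^{-Ds}\pi(T)\geq 2^{-s\Lambda}\pi(T)$, which proves (a).

For (b), let $h=h_E(x)$ and pick $g_o\in E$ with $g_o(x)=h$. For $1\leq u\leq h$, the set $E'=\{g\in E:|g(x)|\leq u\}$ is also a body. The translates
$$ \tfrac12E'+\left(\frac{iu}{h}-\frac12\right)g_o,\qquad i=0,1,\ldots,\lfloor h/u\rfloor, $$
lie in $E$. Their values at $x$ lie in intervals of length $u$ whose centers are $u$ apart, so they have disjoint interiors. Hence $\vol(E')\leq 2^D(u/h)\vol(E)$. Comparing $E$ with $E'$ now gives
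$$ \pi\big(|g(x)|\leq u\ \big|\ P\big)\ \leq\ (2^Du/h)^s. $$
Let $\xi=h/\max(|g(x)|,1)$, which lies in $[1,h]$. The last display shows that $\pr(\xi^{s/2}\geq v)\leq 2^D/v^2$ for all $v>0$. Thus
$$ \E\,\xi^{s/2}\ \leq\ \int_0^\infty\min(1,2^D/v^2)\,dv\ =\ 2^{1+D/2}, $$
and (b) follows because $4^{s/2}\leq 2$.
\end{proof}

\subsection{Sweeps have few surprises}

A \emph{sweep} is a tuple $Z=(f;y_1,\ldots,y_b)$, where $f\in\F$ has $\|f\|\leq R-3b$ and each $y_i\in\Y$ is $1$-accurate for $f-3i$. Fix any distribution $\nu$ over sweeps.

For each step $i$ and each possible value $y$ of $y_i$, apply Lemma~\ref{lemma:partition} to the conditional distribution of $f-3i$ given $y_i=y$. The \emph{state} $S_i(Z)$ consists of $y_i$ together with the index of the part containing $f-3i$. Let $h_i(Z,x)=h_E(x)$, where $E$ is the body of that part. This depends on $Z$ only through $S_i(Z)$, and
\begin{equation}
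h_i(Z,x)\ \geq\ \max(|f(x)-3i|,\,1).
\label{eq:envelope}
\end{equation}
We say that $Z$ has a \emph{surprise} at step $i$ if some $x\in X$ has $|f(x)-3i|\leq 1$ but $h_i(Z,x)>W$. The surprise is \emph{positive} if some such $x$ has $y_i(x)=+1$, and \emph{negative} if some such $x$ has $y_i(x)=-1$.

\begin{lemma}
For $Z\sim\nu$, the expected number of steps with a surprise is at most $4\Lambda/b$.
\label{lemma:surprise}
\end{lemma}
\begin{proof}
Let $p_i$ be the probability of a positive surprise at step $i$. When there is one, let $x_i(Z)$ be the first witnessing point in a fixed ordering of $X$. We will show that $\sum_ip_i\leq 2\Lambda/b$.

\medskip\noindent{\it Step 1: A hybrid sweep.} Draw $Z_0\sim\nu$. For $j=1,\ldots,b$, given $Z_{<j}=(Z_0,\ldots,Z_{j-1})$, draw $Z_j$ from $\nu$ conditioned on $S_j(Z_j)=S_j(Z_{j-1})$. By induction, each $Z_j$ has distribution $\nu$. Define
$$ g_j=f(Z_j)-3j,\qquad y^j=y_j(Z_j),\qquad h^j(x)=h_j(Z_j,x). $$
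Both $y^j$ and $h^j$ are determined by $Z_{<j}$. The labeling $y^j$ is $1$-accurate for $g_j$. Also, $y^{j+1}=y_{j+1}(Z_j)$ is $1$-accurate for $g_j-3$. We draw two consequences.
\begin{enumerate}
\item[(i)] If $g_i(x)\leq 1$, then $g_b(x)\leq 1$. Indeed, for $j<b$, the inequality $g_j(x)\leq 1$ forces $y^{j+1}(x)=-1$, which forces $g_{j+1}(x)\leq 1$.
\item[(ii)] If $y^i(x)=+1$ and $g_b(x)\leq 1$, then $|g_j(x)|\leq 4$ for some $i\leq j\leq b$. Indeed, take the last $j$ with $y^j(x)=+1$, so that $g_j(x)\geq -1$. If $j=b$ we are done. Otherwise $y^{j+1}(x)=-1$, so $g_j(x)-3\leq 1$.
\end{enumerate}

\noindent{\it Step 2: A given distant point is unlikely to be swept.} Condition on $Z_{<i}$, and fix $x$ with $y^i(x)=+1$ and $h^i(x)>W$. We claim that
\begin{equation}
\pr\big(g_b(x)\leq 1\ \big|\ Z_{<i}\big)\ \leq\ 2^{-b}.
\label{eq:unlikely}
\end{equation}
Let $\zeta_j=4h^j(x)/\max(|g_j(x)|,1)\geq 1$. For $j<b$, applying (\ref{eq:envelope}) to $Z_j$ at step $j+1$ gives
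$$ h^{j+1}(x)\ \geq\ \max(|g_j(x)-3|,1)\ \geq\ \tfrac14\max(|g_j(x)|,1)\ =\ h^j(x)/\zeta_j. $$
If $g_b(x)\leq 1$, then the index $j$ from (ii) has $h^j(x)\leq\zeta_j$. Therefore
$$ W\ <\ h^i(x)\ \leq\ \zeta_i\cdots\zeta_j\ \leq\ \zeta_i\cdots\zeta_b. $$
Given $Z_{<j}$, the polynomial $g_j$ is distributed as in Lemma~\ref{lemma:partition}(b), so $\E[\zeta_j^{s/2}\mid Z_{<j}]\leq 2^{2+D/2}$. By Markov's inequality, the probability in (\ref{eq:unlikely}) is at most $2^{(2+D/2)b}\,W^{-s/2}$. Since $W^{s/2}=2^{(3+D/2)b}$, the claim follows.

\medskip\noindent{\it Step 3: Each surprise is recorded in $g_b$.} Given $Z_{<i}$, let $Z_i'$ have the same distribution as $Z_i$ and be independent of $(Z_i,\ldots,Z_b)$. The conditional mutual information $I(Z_i;g_b\mid Z_{<i})$, measured in bits, is the Kullback--Leibler divergence of the law of $(Z_{<i},Z_i,g_b)$ from that of $(Z_{<i},Z_i',g_b)$.

Consider the event that the middle coordinate $Z$ has a positive surprise at step $i$ and $g_b(x_i(Z))\leq 1$. Under the first law, its probability is exactly $p_i$, by (i). Under the second, its probability is at most $2^{-b}$. To see this, note that $Z_i'$ has the same state as $Z_i$ at step $i$. So the point $x=x_i(Z_i')$ has $y^i(x)=+1$ and $h^i(x)>W$. It is independent of $g_b$ given $Z_{<i}$, and (\ref{eq:unlikely}) applies.

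The divergence of a coin of bias $p$ from one of bias $p'$ is at least $p\lg(1/p')-1$. By the data-processing inequality,
$$ I(Z_i;g_b\mid Z_{<i})\ \geq\ bp_i-1. $$
By the chain rule, the left-hand sides sum to at most the entropy of $g_b$, which is at most $\lg|\F|\leq\Lambda$. Hence $\sum_ip_i\leq\Lambda/b+1\leq 2\Lambda/b$.

\medskip\noindent{\it Step 4: Negative surprises.} List the steps in reverse order, and negate both the functions $f-3i$ and the labelings $y_i$. Keep the same states and the same $h_i$. Successive functions again decrease by $3$, each labeling is $1$-accurate for its function, and the last function takes at most $2^\Lambda$ values. Inequality (\ref{eq:envelope}) and Lemma~\ref{lemma:partition}(b) involve only absolute values. Thus Steps 1--3 apply, and bound the expected number of negative surprises by $2\Lambda/b$.
\end{proof}

\subsection{Short lists: Proof of Lemma~\ref{lemma:lists}}

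Start with empty lists. Say that step $i$ of a sweep is \emph{served} if some $A\in\A(y_i)$ satisfies (\ref{eq:sandwich}). Say that a sweep is \emph{unsatisfied} if more than $10\Lambda/b$ of its steps are not served.

While there are unsatisfied sweeps, let $\nu$ be uniform over them, and form the partitions of the previous subsection. For each $i$ and $y$, and each of the first $\lceil 2^{s\Lambda}\ln b\rceil$ bodies $E$ of the corresponding partition, add to $\A(y)$ the set
$$ \{x\in X: h_E(x)\leq W\}. $$
By (\ref{eq:envelope}), a step is now served unless it has a surprise or its part was not among those used. By Lemma~\ref{lemma:partition}(a), the latter has probability at most $1/b$ at each step. With Lemma~\ref{lemma:surprise}, the expected number of unserved steps under $\nu$ is at most $4\Lambda/b+1\leq 5\Lambda/b$. By Markov's inequality, at least half of the unsatisfied sweeps become satisfied.

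There are at most $2^{(b+1)\Lambda}$ sweeps, so the process ends within $(b+1)\Lambda+1$ rounds. Each list then has size at most
$$ ((b+1)\Lambda+1)\cdot b\cdot\lceil 2^{\sqrt{b\Lambda}}\ln b\rceil\ =\ 2^{O(\sqrt{bL})}. $$

Finally, suppose that for some $f$, more than $10\Lambda/b$ indices lack the property in the lemma. At each of these, let $y_i$ be an accurate labeling for which it fails. At the other indices, let $y_i$ be the sign of a member of $\F$ within $1/4$ of $f-3i$. The result is an unsatisfied sweep, a contradiction.

\subsection{Exceptional levels: Proof of Lemma~\ref{lemma:rare}}

Fix $1\leq j\leq j^*$ and write $\rho=\rho_j\geq 2^{-L}$. Consider an interval $[t_o,t_o+3b\rho)$ at scale $j-1$. Its subintervals at scale $j$ have midpoints $t_o+(3i-e-1/2)\rho$, for $1\leq i\leq b$ and $e\in\{0,1,2\}$.

Pick $f_e\in\F$ within $1/4$ of $(p-t_o)/\rho+e+1/2$. Then $\|f_e\|\leq 2^{L+1}+3\leq R-3b$. Every $t$ in subinterval $(i,e)$ satisfies
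$$ \left\|\frac{p-t}{\rho}-(f_e-3i)\right\|\ \leq\ \frac34. $$
So a labeling that is $\rho/4$-accurate for $p-t$ is $1$-accurate for $f_e-3i$. Likewise, (\ref{eq:sandwich}) for $f_e$ implies the inclusions of Definition~\ref{defn:good}. By Lemma~\ref{lemma:lists}, at most $30\Lambda/b$ of the $3b$ subintervals are bad, a fraction $10\Lambda/b^2$.

This holds inside every interval at scale $j-1$. Hence the levels in $[-1,1)$ that are bad at $J$ given consecutive scales have measure at most $2(10\Lambda/b^2)^J$. There are at most $L$ choices for the first of these scales.

\subsection{Progress across scales: Proof of Lemma~\ref{lemma:progress}}

We show by induction on $j=1,\ldots,j^*+1$ that after scale $j-1$, the collection $\B$ covers depth $\eps+c\rho_j/2$. Here scale $0$ means the initial step. The case $j=j^*+1$ gives the lemma, since $c\rho_{j^*+1}<2\eps$.

Let $i<j$ be the last scale at which $t$ lies in a good interval, or $i=0$ if there is none. Since $t$ is not exceptional, $i\geq j-J$, and so $2W\lambda\rho_i\leq c\rho_j/2$. Regions are never removed, so it suffices to show that the regions added at scale $i$ cover depth $\eps+2W\lambda\rho_i$.

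If $i=0$, let $A=X$. If $i\geq 1$, then by the inductive hypothesis, $\yh$ is $c\rho_i$-accurate for $p-t$ at the start of scale $i$. By Lemma~\ref{lemma:round}, its rounding $y$ is $\rho_i/4$-accurate. Let $A\in\A(y)$ be the set from Definition~\ref{defn:good}. Outside $A$ we have $|p-t|>\rho_i/4\geq\eps$, so $y=\sign(p-t)=y^*$ there. Thus the two regions that partition $X\setminus A$ are pure.

In either case $|p-t|\leq 2W\rho_i$ on $A$, so $p-t$ varies by at most $2W\lambda\rho_i$ on each cell of $A$. Suppose a cell contains a point with $|p-t|>\eps+2W\lambda\rho_i$. Then $p-t$ has constant sign and magnitude greater than $\eps$ on that cell, so the cell is pure.

\subsection{Polynomial scores: Proof of Theorem~\ref{thm:poly}}

By Lemmas~\ref{lemma:rare} and \ref{lemma:progress}, we need only ensure that $2L(10\Lambda/b^2)^J\leq\delta$ and then evaluate (\ref{eq:size}).

For the first bound, take $b=\lfloor L/\lg L\rfloor$, so that $\theta=b^2/(10\Lambda)=L^{1-o(1)}$. Take $J=\lceil\lg(2L/\delta)/\lg\theta\rceil$. Then $\sqrt{bL}=o(L)$, and for large $L$,
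$$ (3b)^J\ \leq\ L^J\ \leq\ L\,(2L/\delta)^{\lg L/\lg\theta}\ =\ L\,(2L/\delta)^{1+o(1)}. $$

For the second, take $b=\lceil\sqrt{20\Lambda}\rceil$, which is at most $L$ for large $L$, and $J=\lceil\lg(2L/\delta)\rceil=O(\sqrt L)$. Then $\lg|\B|=O(L^{3/4}+\sqrt L\lg L)=O(L^{3/4})$.

\subsection{Smooth scores: Proof of Theorem~\ref{thm:smooth}}

Let $N=\lceil\eps^{-1/\alpha}\rceil$ and $r=1/N$, so that $r^\alpha\leq\eps<r$ for small $\eps$. Divide $[0,1]^d$ into $N^d$ cubes of side $r$. In each cube, rescaled to $[0,1]^d$, run the algorithm with the first setting of Theorem~\ref{thm:poly}, using
$$ \eps'=\eps/r=\Theta(\eps^{1-1/\alpha}),\qquad \delta'=\delta/(2N^{d-1}). $$
The total number of regions is at most
$$ N^d\,(1/\eps)^{o(1)}\,(2N^{d-1}/\delta)^{d+o(1)}\ =\ (1/\eps)^{d^2/\alpha+o(1)}(1/\delta)^{d+o(1)}. $$

Fix a cube $Q$ with center $x_Q$, and let $p_Q\in V$ be within $r^\alpha$ of $\phi$ on $Q$. Put
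$$ p=\frac{p_Q-\phi(x_Q)}{2r},\qquad t_Q=\frac{t-\phi(x_Q)}{2r}. $$
Then $|p|\leq 1$ on $Q$, and on this cube $y^*$ is $\eps'$-accurate for $p-t_Q=(p_Q-t)/(2r)$. There are two cases.

{\it Case 1:} $|t_Q|\geq 1$. Then $\phi-t$ has constant sign and magnitude at least $r>\eps$ on $Q$. All the initial cells are pure, and they cover the data in $Q$.

{\it Case 2:} $|t_Q|<1$. Unless $t_Q$ is exceptional for $p$, pure regions cover the points of $Q$ with $|p_Q-t|>4\eps$. These include all points with $|\phi-t|>5\eps$.

The levels $t$ for which $t_Q$ is exceptional have measure at most $2r\delta'$. Summing over the cubes gives $2N^{d-1}\delta'=\delta$.

\subsection{A lower bound: Proof of Theorem~\ref{thm:lower}}

We build many columns of data, each of which has a small chance of containing a hidden cap.

\medskip\noindent{\it The data.} Write points as $(z,u)\in[0,1]^{d-1}\times[0,1]$. For a large integer $N$, let $K=N^{d-1}$ and $r=N^{-2}$. Let $h=c_1r^\alpha$ for a small constant $c_1>0$. Divide $[0,1]^{d-1}$ into $K^2$ cubes of side $r$, which are the bases of the columns. In each base, use a rescaled coordinate $a\in[-1,2]^{d-1}$. Let $G=\{0,1/K,\ldots,(K-1)/K\}^{d-1}$. Each column contains the points
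$$ a\in G,\qquad u=2h\,(2dl+|a|^2),\qquad l=0,1,\ldots,\lfloor 1/(8dh)\rfloor, $$
where $|\cdot|$ is the Euclidean norm. We call $l$ the layer. In all, $n=\Theta(K^{d+1+2\alpha/(d-1)})$, so that $K^{d+1}=\Theta(n^{(d^2-1)/(2\alpha+d^2-1)})$.

\medskip\noindent{\it The score.} Fix an infinitely differentiable function $\psi$ that equals $1$ on $[0,1]^{d-1}$ and has compact support in $(-1,2)^{d-1}$. Independently for each column, draw $\theta$ uniformly from $G$ and $\omega$ uniformly from $[0,4d)$. On that column, set
$$ \phi(z,u)=\frac u2+h\,\psi(a)\,\big(|\theta|^2-2\,a\cdot\theta+\omega\big). $$
The second term defines a smooth function of $z$ whose derivatives of order $j$ are $O(hr^{-j})$. Its H\"older norm of order $\alpha$ is therefore $O(c_1)$, and $\phi\in\Sigma_\alpha$ when $c_1$ is small enough.

\medskip\noindent{\it The labels.} Fix $t\in[1/8,1/4]$, and let $l^*$ be the layer with $t/h-2dl^*\in[d,3d)$. For each column, let $v=t/h-2dl^*-\omega$. This is uniform on an interval of length $4d$ that contains $[-d,d]$. At the data point $(a,l)$,
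$$ \phi-t\ =\ h\,\big(2d(l-l^*)+|a-\theta|^2-v\big). $$
Call a column \emph{quiet} if $-d\leq v\leq K^{-2}$. In a quiet column, the layers below $l^*$ are negative and the others are positive, with one possible exception: if $v>0$, the point $(\theta,l^*)$ is negative. In that case we say that the column has a \emph{cap}.

Each column is quiet with probability at least $1/4$. So for large $K$, with probability at least $1/2$, the number $M$ of quiet columns is at least $K^2/8$. Condition on such a set of quiet columns, and on the parameters of all other columns. Each quiet column independently has a cap with probability $w=1/(dK^2+1)$. There is exactly one cap with probability
$$ Mw(1-w)^{M-1}\ \geq\ \frac{1}{16d}\left(1-\frac1d\right)\ \geq\ \frac{1}{32d}. $$
Given this, the labeling differs from a fixed labeling at a single point, which is uniform among at least $K^{d+1}/8$ candidates. For any setting of its random bits, a learner that makes $m$ queries is correct for at most $m+1$ of the candidates. If $m\leq K^{d+1}/32$, it errs with conditional probability at least $1/2$.

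The learner thus errs with probability at least $1/(128d)$ for each $t$. Averaging over $t$ and then fixing the worst $\phi$ proves the theorem.

\section{Technicalities: distributional setting}

\subsection{The learner}

Let $\ell=\lfloor\lg m\rfloor$; the learner depends on $m$ only through $\ell$. Use tiles of side $2^{-\ell^2}$ and majority votes of size $k=\ell^3\lceil 2^{\tau\ell}\rceil$. Draw $n=k\,2^{(d+1)\ell^2}$ unlabeled points. Let $X_\ell$ be the set of centers of full tiles, and let $y^*$ be their majority labels.

Fix an enumeration $\alpha_1,\alpha_2,\ldots$ of the rationals greater than $1$. For each $1\leq i\leq\ell$ and $1\leq j\leq\ell^2$, run the procedure of Theorem~\ref{thm:smooth} on $X_\ell$, with smoothness $\alpha_i$, tolerance $2^{-j}$, and $\delta=\ell^{-2}$. Skip a run if its parameters are outside the range of that theorem. Abandon a run if it is about to exceed
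$$ M_\ell=2^\ell/(4k\ell^3) $$
regions. Finally, call {\tt Resolve} on the union of all the collections. Give each full tile the label of its center, and label the other tiles arbitrarily.

There are at most $\ell^3$ runs. By Lemma~\ref{lemma:resolve}, at most $4\ell^3M_\ell$ centers are queried in all, which costs at most $2^\ell\leq m$ labels.

\subsection{Almost every level: Proof of Theorem~\ref{thm:dist}}

Fix rationals $\alpha'\in(1,\alpha]$ and $0<\kappa'<(1-\tau)\alpha'/d^2$. After rescaling $\phi$ and $t$, which changes only the constant $\gamma$ in (N), we may assume that $\phi\in\Sigma_{\alpha'}$. Consider the run with smoothness $\alpha'$ and tolerance $\eps_\ell=2^{-\lceil\kappa'\ell\rceil}$. It creates at most $2^{\kappa'\ell d^2/\alpha'+o(\ell)}$ regions, while $M_\ell=2^{(1-\tau)\ell-o(\ell)}$. So for all large $\ell$, this run is performed and completed. We bound four bad events.

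\begin{enumerate}
\item[(a)] {\it The level lies in the set excluded by Theorem~\ref{thm:smooth} for this run.} That set is a finite union of intervals, determined by $X_\ell$ and $\phi$, and has measure at most $\ell^{-2}$.

\item[(b)] {\it The set of $x\in[0,1]^d$ with $|\phi(x)-t|\leq 6\eps_\ell$ has $\mu$-mass greater than $12\ell^2\eps_\ell$.} The integral of this mass over $t\in\R$ is $12\eps_\ell$. So this happens on a set of levels of measure at most $\ell^{-2}$.

\item[(c)] {\it The tiles that are not full have $\mu$-mass greater than $\eps_\ell$.} A tile of mass $w$ contributes, in expectation,
$$ w\sum_{i<k}\pr({\rm Bin}(n,w)=i)\ =\ \sum_{i<k}\frac{i+1}{n+1}\,\pr({\rm Bin}(n+1,w)=i+1)\ \leq\ \frac{k}{n}. $$
There are $2^{d\ell^2}$ tiles, so this event has probability at most $2^{-\ell^2}/\eps_\ell$.

\item[(d)] {\it The labeling $y^*$ is not $\eps_\ell$-accurate for $\phi-t$.} Suppose that (N) holds with $2\beta\kappa'\leq\tau$. For large $\ell$, if a center has $|\phi-t|>\eps_\ell$, then $\phi-t$ has the same sign and magnitude greater than $\eps_\ell/2$ throughout its tile. By Hoeffding's inequality, this event has probability at most
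$$ 2^{d\ell^2}\exp\big(-k\gamma^2(\eps_\ell/2)^{2\beta}/2\big)\ \leq\ 2^{d\ell^2}\exp\big(-16^{-\beta}\gamma^2\ell^3/2\big). $$
\end{enumerate}

All four bounds are summable in $\ell$. By the Borel--Cantelli lemma, together with Fubini's theorem for (a), for almost every $t$ the events almost surely occur only finitely often. The null set of levels comes from (a) and (b) alone, so it does not depend on $\eta$.

When none of the events occurs, the pooled collection covers depth $5\eps_\ell$ on $X_\ell$. Every point of a full tile with $|\phi-t|>6\eps_\ell$ then receives its Bayes-optimal label. Hence
$$ \mu(\yh_m\neq g^*)\ \leq\ (12\ell^2+1)\,\eps_\ell\ =\ m^{-\kappa'+o(1)}. $$
Discard the null sets for the countably many pairs $(\alpha',\kappa')$, and let $\kappa'$ increase to $\kappa$. If $\kappa=0$ there is nothing to prove.

\begin{thebibliography}{99}

\bibitem{BHV10} M.-F. Balcan, S. Hanneke, and J. Wortman Vaughan. The true sample complexity of active learning. \emph{Machine Learning}, 80:111--139, 2010.

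\bibitem{BL13} M.-F. Balcan and P. Long. Active and passive learning of linear separators under log-concave distributions. In \emph{COLT}, 2013.

\bibitem{BLMSS25} H. Black, K. G. Larsen, A. Mazumdar, B. Saha, and G. So. Actively learning halfspaces without synthetic data. arXiv:2509.20848, 2025.

\bibitem{BCLP21} M. Bressan, N. Cesa-Bianchi, S. Lattanzi, and A. Paudice. On margin-based cluster recovery with oracle queries. In \emph{NeurIPS}, 2021.

\bibitem{CN08} R. Castro and R. Nowak. Minimax bounds for active learning. \emph{IEEE Transactions on Information Theory}, 54(5), 2008.

\bibitem{D04} S. Dasgupta. Analysis of a greedy active learning strategy. In \emph{NIPS}, 2004.

\bibitem{DF23} S. Dasgupta and Y. Freund. Active learning using region-based sampling. arXiv:2303.02721, 2023.

\bibitem{F09} E. Friedman. Active learning for smooth problems. In \emph{COLT}, 2009.

\bibitem{GPW17} M. G\"o\"os, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. In \emph{FOCS}, 2017.

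\bibitem{H51} P. C. Hammer. The centroid of a convex body. \emph{Proceedings of the AMS}, 2, 1951.

\bibitem{H12} S. Hanneke. Activized learning: transforming passive to active with improved label complexity. \emph{Journal of Machine Learning Research}, 13, 2012.

\bibitem{HKMV24} S. Hanneke, A. Karbasi, S. Moran, and G. Velegkas. Universal rates for active learning. In \emph{NeurIPS}, 2024.

\bibitem{HKLM20} M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Point location and active learning: learning partitions almost optimally. In \emph{FOCS}, 2020.

\bibitem{KLMZ17} D. Kane, S. Lovett, S. Moran, and J. Zhang. Active classification with comparison queries. In \emph{FOCS}, 2017.

\bibitem{KR11} S. Kopparty and B. Rossman. The homomorphism domination exponent. \emph{European Journal of Combinatorics}, 32, 2011.

\bibitem{LCK18} A. Locatelli, A. Carpentier, and S. Kpotufe. An adaptive strategy for active learning with smooth decision boundary. In \emph{ALT}, 2018.

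\bibitem{PR93} R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. \emph{Comptes Rendus de l'Acad\'emie des Sciences}, 316, 1993.

\bibitem{S26} D. Sharma. When can unlabeled data pools replace membership queries? arXiv:2610.41001, 2026.

\bibitem{ST04} D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM}, 51(3), 2004.

\bibitem{WZ25} H. Wang and J. Zahl. Volume estimates for unions of convex sets, and the Kakeya set conjecture in three dimensions. arXiv:2502.17655, 2025.

\bibitem{W11} L. Wang. Smoothness, disagreement coefficient, and the label complexity of agnostic active learning. \emph{Journal of Machine Learning Research}, 12, 2011.

\bibitem{W68} H. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the AMS}, 133, 1968.

\end{thebibliography}

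\end{document}
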